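\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\bt{{\boldsymbol\theta}}
\def\bxi{{\boldsymbol\xi}}
\def\bze{{\boldsymbol\zeta}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bd{{\bf d}}
\def\bg{{\bf g}}
\def\bh{{\bf h}}
\def\bq{{\bf q}}
\def\bu{{\bf u}}
\def\bv{{\bf v}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bG{{\bf G}}
\def\one{{\bf 1}}
\def\ua{\underline{\alpha}}
\def\cM{\mathcal{M}}
\def\cK{\mathcal{K}}

\title{\vspace{-1.25cm}Gradient Projection Newton Algorithm for Sparse Collaborative Learning: Convergence without Regularity and a Product Law for the Iteration Count}
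\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

\begin{abstract}
\noindent Sun, Kong and Zhou proved that their gradient projection Newton algorithm (GPNA) for sparse collaborative learning terminates finitely for the linear loss, and converges quadratically for the logistic loss, if every $s_1+s_2$ columns of the merged data matrix are independent. We remove this assumption and bound the number of iterations, for any fixed number $m\ge2$ of datasets. For the linear loss and arbitrary data, GPNA reaches its limit in $O(K^ms_1\cdots s_m)$ iterations up to logarithmic factors, where $s_j$ are the sparsity levels and $K$ is a condition number that remains finite for dependent columns. For the logistic loss we assume only that the datasets have no common sparse separator, and we bound the number of iterations that fail to contract quadratically. The product is unavoidable. When $K$ is at most of the order of $\min_js_j$, we construct linear instances that need $\Omega(K^ms_1\cdots s_m)$ iterations. For two datasets, the worst case in this range is therefore of order $K^2s_1s_2$, and no bound linear in the total sparsity is possible.
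\end{abstract}

\section{Introduction}

When several datasets describe the same subjects, one can fit a sparse predictor to each of them and penalize disagreement between the predictions \cite{GT,Ding}. Given nonzero matrices $X_j\in\R^{n\times p_j}$, $j=1,\dots,m$, and a response $\by\in\R^n$, this leads to the sparse collaborative learning (SCL) problem
\begin{equation}\label{scl}
\begin{aligned}
\min_{\bt=(\bt_1;\dots;\bt_m)}~& f(\bt):=\frac1n\Big[\sum_{j=1}^m a_j\,\ell(X_j\bt_j)+\frac c2\sum_{i<j}\|X_i\bt_i-X_j\bt_j\|^2\Big]\\
{\rm s.t.}\quad&\|\bt_j\|_0\le s_j,\quad j=1,\dots,m,
\end{aligned}
\end{equation}
where $m\ge2$, $a_j,c>0$ and $1\le s_j\le p_j$. The case $m=2$ is the model of Sun, Kong and Zhou \cite{SKZ}. We consider their two losses,
$$\ell_{lin}(\bx):=\frac12\|\by-\bx\|^2,\qquad \ell_{log}(\bx):=\sum_{i=1}^n\big(\ln(1+e^{x_i})-y_ix_i\big),$$
with $\by\in\{0,1\}^n$ in the second case, and we keep their names SCoRe and SLCoRe for the resulting problems.

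The gradient projection Newton algorithm (GPNA) of \cite{SKZ} combines hard thresholding with Newton steps on the selected support. The main result, \cite[Theorems 4.1 and 4.2]{SKZ}, assumes that every $s_1+s_2$ columns of $[X_1~X_2]$ are independent and that the descent parameter is small. It states that the iterates converge to a local minimizer, finitely for SCoRe and eventually quadratically for SLCoRe. This leaves two questions. The first is whether independence is needed. It fails when the datasets share a column, such as an intercept, and when $s_1+s_2>n$. The latter occurs in the regression experiments of \cite{SKZ}, which use $s_1+s_2$ up to $250$ with $153$ training samples. The second question is how many iterations GPNA takes.

For a single sparsity constraint, quadratic convergence of related methods was established in \cite{ZXQ,Zhou}, and recently in Bregman geometry in \cite{CHLY}. These results are asymptotic and use forms of strong convexity. For penalized problems, Wu, Pan and Yang \cite{WPY1,WPY2} obtained superlinear rates under local error bounds, and Xia, Tao and Yin \cite{XTY} counted the iterations that follow support identification. In sparse recovery, Bouchot, Foucart and Hitczenko \cite{BFH} showed that hard thresholding pursuit takes $O(s)$ iterations under a restricted isometry condition. Shen and Li \cite{SL} bounded the time to recover an $s$-sparse support by $O(s\kappa\log\kappa)$, where $\kappa$ is a condition number. Recovery under blockwise sparsity constraints is studied in \cite{ABK}. The bounds for one block suggest that GPNA might need a number of iterations linear in $s_1+s_2$. This turns out to be false.

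Our contributions are as follows. They involve a condition number $K$ and a logarithmic term $\Lambda\ge1$, both defined in \eqref{const}, and the product
\begin{equation}\label{B}
B:=K^m(s_1+\Lambda)\cdots(s_m+\Lambda).
\end{equation}
For SCoRe, $\Lambda=1$ once the tolerance that switches on the Newton step is large enough.
\begin{itemize}
\item[I)] We prove finite termination for SCoRe with no assumption on the data. For SLCoRe we prove convergence of the whole sequence at a Q-quadratic rate under an overlap condition, which is weaker than the assumption of \cite{SKZ} (see Theorems \ref{global} and \ref{rate}). The Newton systems may be singular, and the limit need not be an isolated minimizer.
\item[II)] For SCoRe, GPNA reaches its limit within $O(B\log^mB)$ iterations from any feasible point. The bound is $O(B)$ if every $2s_j$ columns of each $X_j$ are independent. For SLCoRe, the same bounds multiplied by $K\Lambda$ limit the number of iterations without quadratic contraction (see the same theorems).
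\item[III)] The bound $O(B)$ is attained, with $\Lambda=1$ and starting from the origin, in the range $K=O(\min_js_j)$ (see Theorem \ref{lower}). For $m=2$, a Hessian of condition number below $18$ can already force $s_1s_2/16$ iterations.
\end{itemize}

Section \ref{pre} collects properties of $f$, and Section \ref{opt} treats stationarity. Section \ref{alg} states the algorithm and proves the upper bounds. Section \ref{ex} constructs the worst-case examples, and Section \ref{con} lists what remains open.

\section{Preliminaries}\label{pre}

Let $[m]:=\{1,\dots,m\}$, $p:=\sum_jp_j$ and $s:=\sum_js_j$. The indices of the block $\bt_j$ form the set $I_j\subseteq[p]$, and $\theta_i$ denotes a single coordinate. We write $\Sigma$ for the feasible set of \eqref{scl} and $\Gamma(\bt)$ for the support of $\bt$. The projection $\Pi_\Sigma$ keeps $s_j$ entries of largest magnitude in block $j$. For an index set $S$, we denote by $\nabla_Sf$ the corresponding part of the gradient, by $A_{SS}$ a principal submatrix, and by $\one_S$ the indicator vector. The symbol $\log$ means $\log_2$, an empty maximum is zero, and constants in iteration bounds depend only on $m$. We fix $\bt^0\in\Sigma$ and put
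$$\mathcal L:=\{\bt\in\Sigma:f(\bt)\le f(\bt^0)\}.$$

\begin{definition}[Regularity]
A matrix is $r$-regular \cite{BE} if every set of at most $r$ of its columns is independent. The data are separately regular if each $X_j$ is $2s_j$-regular.
\end{definition}

\begin{definition}[Overlap]
Binary data overlap if there is no $\bd\in\Sigma$ such that
\begin{equation}\label{sep}
X_1\bd_1=\dots=X_m\bd_m\ne0,\qquad(2y_i-1)(X_1\bd_1)_i\ge0\quad\text{for all }i\in[n].
\end{equation}
\end{definition}

This is a sparse collaborative version of the condition of Albert and Anderson \cite{AA}. For $m=2$ it follows from $s$-regularity of $[X_1~X_2]$, which already excludes the first relation in \eqref{sep}. \emph{Overlap is assumed whenever $\ell=\ell_{log}$.}

\begin{proposition}\label{bounded}
If $\ell=\ell_{log}$, then $R:=\sup\{\|X_j\bt_j\|_\infty:\bt\in\mathcal L,\ j\in[m]\}$ is finite.
\end{proposition}
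\begin{proof}
Otherwise there is a sequence in $\mathcal L$ whose fitted vectors $(X_1\bt_1;\dots;X_m\bt_m)$ tend to infinity in norm and converge after normalization. The fitted vectors of $\Sigma$ form a finite union of subspaces. Hence the limit is $(X_1\bd_1;\dots;X_m\bd_m)\ne0$ for some $\bd\in\Sigma$.

All terms of $f$ are nonnegative, so each is bounded on $\mathcal L$. Boundedness of the coupling terms gives the first relation in \eqref{sep}. The inequality $\ln(1+e^x)-y_ix\ge-(2y_i-1)x$ gives the second. This contradicts overlap.
\end{proof}

For $\omega\ge0$, define the symmetric matrix $Q_\omega$ by
$$\langle\bd,Q_\omega\bd\rangle=\frac1n\Big[\omega\sum_ja_j\|X_j\bd_j\|^2+c\sum_{i<j}\|X_i\bd_i-X_j\bd_j\|^2\Big].$$
For SCoRe, put $P:=Q_1$, $L:=\lambda_{\max}(Q_1)$ and $C_f:=0$. For SLCoRe, put $P:=Q_\omega$ with $\omega=e^R/(1+e^R)^2$, put $L:=\lambda_{\max}(Q_{1/4})$, and let $C_f>0$ be a Lipschitz constant of $\nabla^2f$. Such a constant exists because $\ln(1+e^x)$ has a bounded third derivative. Write $\|\bd\|_P^2:=\langle\bd,P\bd\rangle$.

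For $q=1,2$, let $\mu_q$ be the smallest \emph{positive} eigenvalue of any matrix $P_{SS}$ with $|S\cap I_j|\le qs_j$ for all $j$. We abbreviate $\mu:=\mu_2$, so that $0<\mu\le\mu_1\le L$.

\begin{proposition}\label{prop}
The function $f$ has the following properties.
\begin{itemize}
\item[1)] $0\preceq\nabla^2f\preceq LI$ everywhere, and $\nabla^2f\succeq P$ on the convex hull of $\mathcal L$.
\item[2)] If $|S\cap I_j|\le2s_j$ for all $j$ and $\Gamma(\bd)\subseteq S$, then
$$|\langle\nabla f(\bt),\bd\rangle|\le\|\nabla_Sf(\bt)\|\,\|\bd\|_P/\sqrt\mu\quad\text{for all }\bt.$$
For separately regular data, also $\|\bd\|_P^2\ge\mu\|\bd\|^2$.
\item[3)] Let $\bu\in\mathcal L$, $S=\Gamma(\bu)$ and $H=(\nabla^2f(\bu))_{SS}$. The system $H\bd=-\nabla_Sf(\bu)$ is solvable. Its minimum-norm solution satisfies $\|\bd\|\le\|\nabla_Sf(\bu)\|/\mu_1$ and $\langle\bd,H\bd\rangle\ge\mu_1\|\bd\|^2$.
\end{itemize}
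\end{proposition}
\begin{proof}
1) The Hessian of $\ell_{lin}$ is the identity. That of $\ell_{log}$ is diagonal with entries in $(0,1/4]$, and these are at least $\omega$ on $[-R,R]^n$.

2) The matrix $P$ and all Hessians of $f$ have the kernel $\mathcal N:=\{\bd:X_j\bd_j=0,\ j\in[m]\}$, and $\nabla f(\bt)\perp\mathcal N$. Removing from $\bd_S$ its component in $\ker P_{SS}$ therefore changes neither $\langle\nabla f(\bt),\bd\rangle$ nor $\|\bd\|_P$. The remaining vector has norm at most $\|\bd\|_P/\sqrt\mu$. For separately regular data, $\ker P_{SS}=\{0\}$.

3) We have $H\succeq P_{SS}$, and the two matrices have the same kernel. Thus the positive eigenvalues of $H$ are at least $\mu_1$. Both $\nabla_Sf(\bu)$ and the minimum-norm solution are orthogonal to this kernel.
\end{proof}

\section{Optimality Conditions}\label{opt}

Following \cite{BE,SKZ}, we call $\bt^*$ an \emph{$\alpha$-stationary point}, where $\alpha>0$, if $\bt^*\in\Pi_\Sigma(\bt^*-\alpha\nabla f(\bt^*))$. The first lemma is essentially contained in those papers.

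\begin{lemma}\label{stat}
An $\alpha$-stationary point $\bt^*$ is $\alpha'$-stationary for $0<\alpha'\le\alpha$, and
\begin{equation}\label{orth}
\langle\nabla f(\bt^*),\bt-\bt^*\rangle=0\quad\text{for all $\bt\in\Sigma$ near $\bt^*$.}
\end{equation}
It is a local minimizer of \eqref{scl}, and a strict one if each $X_j$ is $s_j$-regular.
\end{lemma}
\begin{proof}
Stationarity means that the gradient vanishes on $\Gamma(\bt^*)$ and that, for each $j$, $\alpha\|\nabla_{I_j}f(\bt^*)\|_\infty$ is at most the $s_j$-th largest magnitude in $\bt^*_j$. This proves the first claim. It also shows that the gradient vanishes on every block with $\|\bt_j^*\|_0<s_j$.

A nearby feasible $\bt$ has $\Gamma(\bt_j)\supseteq\Gamma(\bt_j^*)$, with equality when $\|\bt_j^*\|_0=s_j$. This gives \eqref{orth}, and convexity gives local minimality. Finally, $\bt-\bt^*\in\Sigma$. If each $X_j$ is $s_j$-regular and $\bt\ne\bt^*$, this vector is outside $\mathcal N$, so $f$ is strictly convex along it.
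\end{proof}

We also need a quantitative statement at nonstationary points. The length of a projected gradient step controls the gradient outside the support, but only in those blocks whose support changes.

\begin{lemma}\label{proj}
Let $\bt\in\Sigma$, $\bg=\nabla f(\bt)$, $\bu\in\Pi_\Sigma(\bt-\alpha\bg)$ and $r\ge\|\bu-\bt\|/\alpha$. Then
$$\|\bg_{\Gamma(\bu)}\|\le r,\qquad\|\bg_{\Gamma(\bt)}\|^2\le2r^2.$$
If $\Gamma(\bu_j)\ne\Gamma(\bt_j)$, then $|g_i|\le r$ for every $i\in I_j\setminus\Gamma(\bt)$.
\end{lemma}
\begin{proof}
Put $\bd=\bu-\bt$. On $\Gamma(\bu)$ we have $d_i=-\alpha g_i$, which gives the first bound. If $\|\bu_j\|_0<s_j$, this identity holds on all of $I_j$.

Suppose $\|\bu_j\|_0=s_j$. The indices $i$ that leave the support in block $j$ can be matched with distinct indices $i'$ that enter it. Thresholding gives $|\theta_i-\alpha g_i|\le|d_{i'}|$, hence $\alpha|g_i|\le|d_i|+|d_{i'}|$. Squaring and summing over all blocks proves the second bound.

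If the support of such a block changes, some index $i'$ enters. Every $i\in I_j$ outside both supports then satisfies $\alpha|g_i|\le|d_{i'}|$. Together with the identity above, this proves the last claim.
\end{proof}

\section{Gradient Projection Newton Algorithm}\label{alg}

Algorithm \ref{gpna} is the method of \cite{SKZ}, written for $m$ blocks. Ties in $\Pi_\Sigma$ are resolved by a fixed rule.

\begin{algorithm}[ht]
\caption{GPNA \cite{SKZ}}\label{gpna}
\begin{algorithmic}[1]
\REQUIRE $\bt^0\in\Sigma$, $\alpha_0,\sigma,\epsilon>0$ and $\gamma\in(0,1)$.
\FOR{$k=0,1,2,\dots$}
\STATE Take the first $\alpha\in\{\alpha_0,\alpha_0\gamma,\alpha_0\gamma^2,\dots\}$ for which $\bu^k\in\Pi_\Sigma(\bt^k-\alpha\nabla f(\bt^k))$ satisfies $f(\bu^k)\le f(\bt^k)-\frac\sigma2\|\bu^k-\bt^k\|^2$. Set $\Gamma_k=\Gamma(\bu^k)$ and $\bt^{k+1}=\bu^k$.
\IF{each $j\in[m]$ satisfies $\Gamma(\bu_j^k)=\Gamma(\bt_j^k)$ or $\|\nabla_{I_j}f(\bu^k)\|<\epsilon$}
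\STATE Let $\bd$ be the minimum-norm solution of $(\nabla^2f(\bu^k))_{\Gamma_k\Gamma_k}\bd=-\nabla_{\Gamma_k}f(\bu^k)$. Obtain $\bv^k$ by adding $\bd$ to $\bu^k$ on $\Gamma_k$.
\STATE If $f(\bv^k)\le f(\bu^k)-\frac\sigma2\|\bv^k-\bu^k\|^2$, set $\bt^{k+1}=\bv^k$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout this section we assume that
\begin{equation}\label{sigma}
0<\sigma\le\mu_1/2.
\end{equation}

\begin{remark}\label{compare}
Two points clarify the comparison with \cite{SKZ}.
\begin{itemize}
\item Under the regularity assumption of \cite{SKZ}, every Newton system is nonsingular, so Algorithm \ref{gpna} produces their iterates. They require $\sigma<l_f/2$, where $l_f$ is the least eigenvalue over $|S|\le s$ of $(Q_1)_{SS}$ for SCoRe and of $(Q_0)_{SS}$ for SLCoRe. Since $l_f\le\mu_1$, this implies \eqref{sigma}. Minimum-norm Newton steps for singular systems go back to Ben-Israel \cite{BI}.
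\item Like the convergence theorems of \cite{SKZ}, our upper and lower bounds concern the infinite sequence. Their implementation halts when $\nabla_{\Gamma_k}f(\bt^{k+1})$ is small. For SCoRe this happens after any accepted Newton step, even if the sequence has not reached its limit.
\end{itemize}
\end{remark}

Let $\ua:=\alpha_0$ if $\alpha_0(L+\sigma)\le1$, and let $\ua:=\gamma/(L+\sigma)$ otherwise. With $\rho:=\max\{\sigma,1/\alpha_0-L\}$ and the convention $1/0=\infty$, define
\begin{equation}\label{const}
\begin{gathered}
K:=\frac1{\rho\mu\ua^2},\qquad M:=\frac{2C_f}{\mu_1^2}\max\Big\{\frac{\alpha_0}{\ua},2\sqrt K\Big\},\\
\bar r:=\min\Big\{\frac{\epsilon}{3\sqrt p},\frac1{2M}\Big\},\qquad\hat r:=\sqrt{2\mu Kf(\bt^0)},\qquad\Lambda:=\log\max\{2,\hat r/\bar r\}.
\end{gathered}
\end{equation}
Since $\rho\ua\le1$ and $L\ua\le1$, we have $K\ge L/\mu\ge1$. For example, $\alpha_0=1/(2L)$ gives $K=4L/\mu$. We follow the iteration through
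$$S_k:=\Gamma(\bt^k),\qquad r_k:=\|\bu^k-\bt^k\|/\ua,\qquad e_k:=\|\nabla_{S_k}f(\bt^k)\|.$$
Block $j$ \emph{moves} at iteration $k$ if $\Gamma(\bu_j^k)\ne\Gamma(\bt_j^k)$. As $S_{k+1}\subseteq\Gamma_k$, a block gains no index while it does not move.

\subsection{Global convergence}

We start with estimates for a single iteration.

\begin{lemma}\label{basic}
The following statements hold for every $k$.
\begin{itemize}
\item[1)] The accepted step size lies in $[\ua,\alpha_0]$, and
\begin{equation}\label{descent}
r_k^2\le2\mu K\big(f(\bt^k)-f(\bt^{k+1})\big)\le\hat r^2.
\end{equation}
\item[2)] $e_k^2\le2r_k^2$ and $\|\bt^{k+1}-\bt^k\|\le3r_k/\mu$. If no block moves, then $r_k\le(\alpha_0/\ua)e_k$.
\item[3)] Suppose that $r_k\le\bar r$, or that $\ell=\ell_{lin}$ and no block moves. Then the Newton step is accepted and $e_{k+1}\le2C_fr_k^2/\mu_1^2$.
\end{itemize}
\end{lemma}
\begin{proof}
1) For a trial point $\bu$ with step size $\alpha$, the projection property and $L$-smoothness give
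$$f(\bu)\le f(\bt^k)-\tfrac12(1/\alpha-L)\|\bu-\bt^k\|^2.$$
Thus every $\alpha\le1/(L+\sigma)$ passes the test, and the accepted point decreases $f$ by at least $\frac\rho2\|\bu^k-\bt^k\|^2$. Now use $0\le f(\bt^{k+1})\le f(\bu^k)$. In particular, all $\bt^k$ and $\bu^k$ lie in $\mathcal L$.

2) Lemma \ref{proj} applies with $r=r_k$. It gives $e_k^2\le2r_k^2$ and $\|\nabla_{\Gamma_k}f(\bu^k)\|\le r_k+L\ua r_k\le2r_k$. By Proposition \ref{prop}, the Newton direction has norm at most $2r_k/\mu_1$. Also $\|\bu^k-\bt^k\|=\ua r_k\le r_k/\mu$. If no block moves, then $\|\bu^k-\bt^k\|=\alpha e_k$.

3) The test in line 3 holds if no block moves. If $r_k\le\bar r$ and block $j$ moves, Lemma \ref{proj} gives
$$\|\nabla_{I_j}f(\bu^k)\|\le(\sqrt{2+p}+1)r_k<3\sqrt p\,r_k\le\epsilon,$$
so the test holds again. Under either hypothesis, $C_f\|\bd\|\le2C_fr_k/\mu_1\le\mu_1/2$. Taylor's formula and \eqref{sigma} yield
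$$f(\bv^k)-f(\bu^k)\le-\frac{\mu_1}2\|\bd\|^2+\frac{C_f}6\|\bd\|^3\le-\frac\sigma2\|\bd\|^2.$$
Hence $\bt^{k+1}=\bv^k$ and $e_{k+1}\le\|\nabla_{\Gamma_k}f(\bv^k)\|\le C_f\|\bd\|^2/2\le2C_fr_k^2/\mu_1^2$.
\end{proof}

\begin{definition}
Iteration $k$ is
\begin{itemize}
\item fast if $k\ge1$, $r_{k-1}\le\bar r$ and $r_k\le Mr_{k-1}^2$, and slow otherwise;
\item large if $r_k>\bar r$;
\item critical if some block moves, and either $k$ is large or $4Ke_k^2\le r_k^2$.
\end{itemize}
\end{definition}

A fast iteration satisfies $r_k\le r_{k-1}/2\le\bar r/2$, so large iterations are slow. Moreover,
\begin{equation}\label{alt}
\text{if $k\ge1$ is slow, then $k-1$ is large or $k$ is critical.}
\end{equation}
Indeed, if $k-1$ is not large, Lemma \ref{basic} 3) gives $r_k>Mr_{k-1}^2\ge\max\{\alpha_0/\ua,2\sqrt K\}e_k$. Then some block moves, by Lemma \ref{basic} 2).

We count critical iterations by grouping them according to scale. Comparing progress with the sizes of the entries of a target vector is familiar from greedy recovery \cite{Zhang,BFH,SL}. Here the target is a later iterate. For $D\ge2$, put
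$$\chi_D(x):=\min\{1,Dx\}\quad(0\le x\le D),\qquad\chi_D(x):=0\quad(x>D).$$

\begin{lemma}\label{count}
Let $\cK$ be a finite set of integers and let $z_k>0$ for $k\in\cK$. Suppose that finitely many numbers $A_i,b_i\ge0$ and $D_i\ge2$ satisfy
$$\sum_{k'\in\cK,\,k'\ge k}z_{k'}^2\le z_k^2\sum_iA_i\chi_{D_i}(b_i/z_k)\quad\text{for all }k\in\cK.$$
Then $|\cK|\le28\sum_iA_i\log D_i$.
\end{lemma}
\begin{proof}
Partition $\cK$ into the classes $2^q\le z_k<2^{q+1}$, and let $k_q$ be the first element of a nonempty class. The hypothesis at $k_q$ bounds the size of that class by $4\sum_iA_i\chi_{D_i}(b_i/z_{k_q})$.

For $b_i>0$, the numbers $b_i/z_{k_q}$ lie in the disjoint intervals $(b_i2^{-q-1},b_i2^{-q}]$. At most $2\log D_i+2$ of them belong to $[1/D_i,D_i]$. Those below $1/D_i$ contribute at most $1+1+\frac12+\frac14+\dots=3$ to the sum of the values of $\chi_{D_i}$. Hence $\sum_q\chi_{D_i}(b_i/z_{k_q})\le7\log D_i$.
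\end{proof}

Fix a horizon $T\ge1$, and let $N\ge1$ be the number of slow iterations in $[0,T)$. The next lemma compares two iterates. Without regularity, a small decrease of $f$ does not imply a small distance, so we bound the distance by the length of the path. This brings in the unknown $N$, which will appear in the final estimate only inside a logarithm.

\begin{lemma}\label{two}
Let $0\le k<t\le T$, $\bg=\nabla f(\bt^k)$, $\cM=S_t\setminus S_k$ and $W^2=e_k^2+\|\bg_\cM\|^2$.
\begin{itemize}
\item[1)] $\|\nabla f(\bt^t)-\bg\|^2\le4KW^2$.
\item[2)] Let $k$ be large or critical, and let $r_k\le z\le\hat r$. Let $A_j\ge1$ satisfy $g_i^2\le A_jz^2$ on $\cM\cap I_j$. Suppose that the data are separately regular and $D=2$, or that
\begin{equation}\label{Dcond}
D\ge K,\qquad D^2\ge72NKs\max_jA_j.
\end{equation}
Then
\begin{equation}\label{tail}
\sum_{k'=k}^{t-1}r_{k'}^2\le4Kz^2\bigg[\chi_{2^\Lambda}\Big(\frac{\bar r}z\Big)+\sum_j\sum_{i\in\cM\cap I_j}A_j\,\chi_D\Big(\frac{\mu|\theta_i^t|}{\sqrt{A_j}\,z}\Big)\bigg].
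\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
1) Put $\bd=\bt^t-\bt^k$, $\Delta=f(\bt^k)-f(\bt^t)\ge0$ and $\beta=-\Delta-\langle\bg,\bd\rangle$. Proposition \ref{prop} gives $\beta\ge\frac12\|\bd\|_P^2$ and then $\Delta+\beta\le W\sqrt{2\beta/\mu}$. Consequently,
\begin{equation}\label{gap}
2\mu\Delta\le W^2,\qquad\beta\le2W^2/\mu.
\end{equation}
A convex function with an $L$-Lipschitz gradient satisfies $\|\nabla f(\bt^t)-\bg\|^2\le2L\beta$ \cite[Theorem 2.1.5]{Nes}. This proves 1).

2) For $i\in\cM\cap I_j$, put $\tau_i=\sqrt{A_j}\,z$ and $\nu_i=\mu|d_i|/\tau_i$, and note that $d_i=\theta_i^t$. We claim that
\begin{equation}\label{fine}
\mu\Delta\le e_k^2+\sum_{i\in\cM}\tau_i^2\chi_D(\nu_i).
\end{equation}
For separately regular data and $D=2$, this follows from
$$2\mu\Delta\le-2\mu\langle\bg,\bd\rangle-\mu^2\|\bd\|^2\le e_k^2+\sum_{i\in\cM}\tau_i^2(2\nu_i-\nu_i^2).$$

Now assume \eqref{Dcond}. Each fast iteration at least halves $r_{k'}$. Thus $\sum_{k'=k}^{t-1}r_{k'}$ is at most twice the sum over $k$ and the slow iterations in $(k,t)$. That sum has at most $N$ terms, because iteration $0$ is slow. Lemma \ref{basic}, the Cauchy--Schwarz inequality and \eqref{gap} give
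$$\mu\|\bd\|\le6\sqrt{N\cdot2\mu K\Delta}\le6\sqrt{NK}\,W.$$
Since $W^2\le2sz^2\max_jA_j$, we obtain $\nu_i\le D$ for all $i\in\cM$.

Let $\cM'=\{i\in\cM:D\nu_i<1\}$. Let $\bd'$ agree with $\bd$ on $\cM'$ and vanish elsewhere, and put $V^2=e_k^2+\sum_{i\in\cM\setminus\cM'}\tau_i^2$. Applying Proposition \ref{prop} 2) to $\bd-\bd'$ yields
\begin{align*}
2\mu\Delta&\le2V\sqrt\mu\,(\|\bd\|_P+\|\bd'\|_P)+2\sum_{i\in\cM'}\tau_i^2\nu_i-\mu\|\bd\|_P^2\\
&\le2V^2+\mu L\|\bd'\|^2+2\sum_{i\in\cM'}\tau_i^2\nu_i
\le2V^2+\sum_{i\in\cM'}\tau_i^2(K\nu_i^2+2\nu_i).
\end{align*}
On $\cM'$ we have $K\nu_i^2+2\nu_i\le3\nu_i\le2\chi_D(\nu_i)$. On $\cM\setminus\cM'$ we have $\chi_D(\nu_i)=1$. This proves \eqref{fine}.

By \eqref{descent} and \eqref{fine}, the left side of \eqref{tail} is at most $2Ke_k^2+2K\sum_i\tau_i^2\chi_D(\nu_i)$. If $k$ is large, then $\chi_{2^\Lambda}(\bar r/z)=1$ and $2Ke_k^2\le4Kz^2$. Otherwise $2Ke_k^2\le r_k^2/2$, and this term can be absorbed into the left side. Both cases give \eqref{tail}.
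\end{proof}

From now on, $D:=2$ for separately regular data. Otherwise $D:=c_mNB^2$, where $B$ is given by \eqref{B} and $c_m\ge2$ satisfies $72\cdot25^m\log^mx\le c_mx$ for all $x\ge2$. Since $Ks\le B$, the latter choice satisfies \eqref{Dcond} whenever $\max_jA_j\le25^mB\log^mD$. For $J\subseteq[m]$, put
$$B_J:=\prod_{j\in J}\big[K(s_j+\Lambda)\log D\big],\qquad B_\emptyset:=1.$$

The main difficulty is that a block which does not move may have a gradient much larger than $r_k$. We bound that gradient by looking ahead to the next move of the block. The decrease of $f$ at that move is then shared among the iterations that precede it.

\begin{lemma}\label{product}
There are constants $C_0\le\dots\le C_m$, depending only on $m$, with the following property. If only blocks in $J$ move during $[k_0,t)\subseteq[0,T)$, then this interval contains at most $C_{|J|}B_J$ critical iterations.
\end{lemma}
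\begin{proof}
We use induction on $|J|$, starting with $C_0=0$. Let $J\ne\emptyset$, and let $\cK$ be the set of critical iterations in $[k_0,t)$.

For $k\in\cK$, list the blocks that move during $[k,t)$ as $j_1,\dots,j_q$, in the order of their first moves $k=t_1\le\dots\le t_q<t$. Put $J_h=\{j_1,\dots,j_{h-1}\}$ and
$$z_k:=\max_{h\le q}\frac{r_{t_h}}{\sqrt{B_{J_h}}},\qquad G_h:=\max_{i\in I_{j_h}\setminus S_k}|(\nabla f(\bt^k))_i|.$$
Then $0<r_k\le z_k\le\hat r$. We first show, by induction on $h$, that
\begin{equation}\label{ahead}
G_h^2\le25^{h-1}B_{J_h}z_k^2.
\end{equation}
If $t_h=k$, Lemma \ref{proj} gives $G_h\le r_k$. Otherwise $h\ge2$, and only blocks in $J_h$ move during $[k,t_h)$. The quantity $W$ of Lemma \ref{two} for the pair $(k,t_h)$ therefore satisfies
$$KW^2\le2Kz_k^2+\sum_{h'<h}Ks_{j_{h'}}G_{h'}^2\le\Big(1+\sum_{h'<h}25^{h'-1}\Big)B_{J_h}z_k^2\le2\cdot25^{h-2}B_{J_h}z_k^2.$$
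Every index in $I_{j_h}\setminus S_k$ is still outside $S_{t_h}$, and block $j_h$ moves at $t_h$. Lemma \ref{proj} and Lemma \ref{two} 1) give
$$G_h\le r_{t_h}+2\sqrt K\,W\le(1+2\sqrt2\cdot5^{h-2})\sqrt{B_{J_h}}\,z_k,$$
which proves \eqref{ahead}.

Next, assign to each $k\in\cK$ a pair $(t',J')=(t_h,J_h)$ that attains the maximum defining $z_k$. Here $k\le t'<t$, $J'\subsetneq J$, and only blocks in $J'$ move during $[k,t')$. Apply the induction hypothesis to $[k,t')$ for the earliest $k$ assigned to a given pair. It shows that the pair is used at most $C_{|J|-1}B_{J'}+1$ times. Each use has $z_k^2=r_{t'}^2/B_{J'}$. With $C'=2^m(C_{|J|-1}+1)$, it follows that
$$\sum_{k'\in\cK,\,k'\ge k}z_{k'}^2\le C'\sum_{t'=k}^{t-1}r_{t'}^2\qquad(k\in\cK).$$

By \eqref{ahead}, inequality \eqref{tail} applies to $(k,t)$ with $z=z_k$ and $A_j=25^mB_{J\setminus\{j\}}$. Blocks outside $J$ contribute nothing to it. For $j\in J$, enlarge the inner sum to $S_t\cap I_j$, which does not depend on $k$. Lemma \ref{count} now gives
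$$|\cK|\le112C'K\Big(\Lambda+25^m\sum_{j\in J}s_jB_{J\setminus\{j\}}\log D\Big)\le112C'(1+m25^m)B_J.$$
This defines $C_{|J|}$ and completes the induction.
\end{proof}

\begin{theorem}\label{global}
Consider SCoRe with arbitrary data, or SLCoRe with overlapping data, and assume \eqref{sigma}. Put $\Xi=1$ for SCoRe and $\Xi=K\Lambda$ for SLCoRe.
\begin{itemize}
\item[1)] The total number $N_*$ of slow iterations of GPNA is $O(\Xi B\log^mB)$. For separately regular data it is $O(\Xi B)$.
\item[2)] The whole sequence $\{\bt^k\}$ converges to an $\ua$-stationary point $\bt^*$. This point is a local minimizer of \eqref{scl}, and a strict one if each $X_j$ is $s_j$-regular.
\end{itemize}
\end{theorem}
\begin{proof}
1) By Lemma \ref{product}, the number $E$ of critical iterations in $[0,T)$ is at most $C_mB\log^mD$. Call a large iteration \emph{idle} if no block moves, and let $U$ count the idle iterations in $[0,T)$. There are at most $E+U$ large iterations, so \eqref{alt} gives $N\le1+2E+U$.

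Consider SCoRe. After an idle iteration $k$, Lemma \ref{basic} gives $e_{k+1}=0$. Hence $k+1$ is critical or $r_{k+1}=0$. In the latter case both steps of iteration $k+1$ vanish and the sequence stays constant, so this case occurs at most once. Allowing for $k=T-1$, we get $U\le E+2$.

Consider SLCoRe, and let $[k_0,t)\subseteq[0,T)$ be a maximal interval of idle iterations. For each $k$ in it, \eqref{tail} holds with $\cM=\emptyset$, $A_j=1$ and $z=r_k$. By Lemma \ref{count}, the interval has length at most $112K\Lambda$. If $k_0\ge1$, then $k_0-1$ is large by \eqref{alt}, and it is critical by maximality. Thus $U\le112K\Lambda(E+1)$.

In both cases $N\le C\Xi B\log^mD$, with $C$ depending only on $m$. This settles the case $D=2$. Otherwise put $x=N/(\Xi B)$. Since $\Xi\le B$,
$$x\le C\big(\log c_m+\log x+4\log B\big)^m.$$
If $x\le B$, this gives $x=O(\log^mB)$. If $x>B$, it gives $x\le C(\log c_m+5\log x)^m$, so $x=O(1)$. The resulting bounds do not depend on $T$.

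2) By 1), $r_{k+1}\le r_k/2$ for all sufficiently large $k$. Lemma \ref{basic} 2) shows that $\bt^k$ converges to some $\bt^*$, and $\bu^k$ has the same limit. Along a subsequence, the step sizes converge to some $\alpha_*\ge\ua$. The graph of $\Pi_\Sigma$ is closed, so $\bt^*$ is $\alpha_*$-stationary. Lemma \ref{stat} gives the remaining claims.
\end{proof}

\begin{remark}
Overlap cannot simply be omitted. Suppose that \eqref{sep} holds with strict inequalities, so that $f(t\bd)\to0$ as $t\to\infty$. The line search still forces $\bu^k-\bt^k\to0$. By the argument above, every accumulation point minimizes $f$ on its own support. Such points have only finitely many objective values, all positive. Hence GPNA started at $t\bd$ has no accumulation point when $t$ is large.
\end{remark}

\subsection{Convergence rate}

The count of slow iterations leads to the following strengthening of \cite[Theorem 4.2]{SKZ}.

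\begin{theorem}\label{rate}
Let the assumptions and $N_*$ be as in Theorem \ref{global}.
\begin{itemize}
\item[1)] For SCoRe, $\bt^k=\bt^*$ for all $k\ge N_*$. In particular, if the data are separately regular and $\epsilon\ge3\sqrt p\,\hat r$, then GPNA reaches its limit in $O(K^ms_1\cdots s_m)$ iterations.
\item[2)] For SLCoRe and $0<\varepsilon\le1/(2M)$, at most $N_*\big(1+\log\log\frac1{M\varepsilon}\big)$ iterations have $r_k>\varepsilon$. Moreover, for all sufficiently large $k$,
$$\|\bt^{k+1}-\bt^*\|\le6MKL\,\|\bt^k-\bt^*\|^2.$$
\end{itemize}
\end{theorem}
\begin{proof}
1) One of the iterations $0,\dots,N_*$ is fast. Since $M=0$, it has $r_k=0$, and the sequence is constant from then on. The condition on $\epsilon$ gives $\Lambda=1$.

2) Let $k$ be slow and let $k+1,\dots,k+h$ be fast, with $h\ge1$. Then $Mr_k\le1/2$ and $Mr_{k+h}\le2^{-2^h}$. Thus $r_{k+h}>\varepsilon$ requires $h<\log\log\frac1{M\varepsilon}$, which proves the count. For sufficiently large $k$, Lemma \ref{basic} gives
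$$\|\bt^{k+1}-\bt^*\|\le\frac6\mu r_{k+1}\le\frac{6M}\mu r_k^2\le12MK\big(f(\bt^k)-f(\bt^*)\big).$$
By \eqref{orth} and $L$-smoothness, the last difference is at most $\frac L2\|\bt^k-\bt^*\|^2$.
\end{proof}

\section{Worst-Case Examples}\label{ex}

We now show that the product in Theorem \ref{rate} 1) is attained. As in the construction of Klee and Minty \cite{KM}, a long path is built by making the algorithm repeat a shorter one. Here a block with very large entries waits at a near tie until the other blocks have completed their path. It then advances and restarts them on fresh coordinates.

Let $F$ be a strictly convex quadratic whose variables are divided into blocks with given sparsity levels. An index set $S$ is \emph{full} if its size in each block equals the level of that block. Let $\bx^S$ minimize $F$ among the vectors supported in $S$, and put
$$\bq^S:=\bx^S-\tfrac12\nabla F(\bx^S).$$
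For full sets, write $S\to S'$ if, within each block, the entries of $\bq^S$ on $S'$ are nonzero and strictly larger in magnitude than all the other entries.

A \emph{track of length $N$} is a sequence $S^0\to\dots\to S^N$ of distinct full sets such that $S^N\to S^N$ and some index of $S^N$ belongs to no earlier set. We call this index the \emph{flag}. Its entry in $\bx^{S^N}$ is nonzero. Throughout the section, $w\ge4$ is an even integer and $\mathcal I_w:=(1/(3w),3/2)$.

\subsection{One block}

\begin{lemma}\label{one}
Let $s'\ge w+2$ and $N'=(w+2)\lfloor(s'-w)/2\rfloor$. There are a quadratic with Hessian spectrum in $\mathcal I_w$ and sets $S^0,\dots,S^{N'}$ of size $s'$, with
$$S^{t+1}=(S^t\setminus\{o_t\})\cup\{\iota_t\},\qquad o_t\in S^t,\qquad\iota_t\notin S^0\cup\dots\cup S^t,$$
such that $\bq=\bq^{S^t}$ satisfies
\begin{equation}\label{tie}
q_{o_t}=q_{\iota_t}=\tfrac12,\qquad q_i>\tfrac12\ \ (i\in S^t\setminus\{o_t\}),\qquad|q_i|<\tfrac12\ \ (i\notin S^t\cup\{\iota_t\}).
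\end{equation}
For $t=N'$ the indices $o_t,\iota_t$ are absent. The same statement holds with $q_{\iota_t}>\frac12$ in place of $q_{\iota_t}=\frac12$, and the sets then form a track.
\end{lemma}
\begin{proof}
\emph{Step 1: a quadratic in $w+2$ variables.} Put $z_0=w$ and, for $i\in[w]$,
$$\beta_i=\frac1{2z_{i-1}},\qquad z_i=\frac{1+\sum_{j\le i}\beta_j}{1/w+\sum_{j\le i}\beta_j^2}.$$
The number $z_i$ is a weighted mean of $z_{i-1}$ and $2z_{i-1}$. Hence the $z_i$ increase, $\beta_i\le1/(2w)$, and $z_i\le3w/2$. Define
$$\phi(\bx)=\frac12\sum_{i=1}^w(x_i+\beta_ix_{w+2}-1)^2+\frac{(x_{w+1}-\frac12x_{w+2}-w)^2+(x_{w+2}-w)^2}{2w}.$$
Its Hessian form at $(\bv;a;b)\in\R^w\times\R\times\R$ is $\|\bv+b\boldsymbol\beta\|^2+((a-b/2)^2+b^2)/w$. Since $\|\boldsymbol\beta\|^2\le1/(4w)$, this is at most $\frac54\|\bv\|^2+\frac2wa^2+\frac{11}{4w}b^2$. Also,
$$\|\bv\|^2+a^2+b^2\le2\big(\|\bv+b\boldsymbol\beta\|^2+(a-b/2)^2+b^2\big).$$
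Thus the spectrum lies in $[1/(2w),5/4]$. The entries of $\bG=-\nabla\phi$ are
\begin{gather*}
G_j=1-x_j-\beta_jx_{w+2}\quad(j\le w),\qquad G_{w+1}=1-\frac{x_{w+1}-\frac12x_{w+2}}w,\\
G_{w+2}=\sum_{j\le w}\beta_jG_j-\frac12G_{w+1}+1-\frac{x_{w+2}}w.
\end{gather*}
They determine the restricted minimizers on the following supports.
\begin{itemize}
\item On $\{1,\dots,i\}$, $0\le i\le w$, the nonzero entries equal $1$. We have $G_j=1$ for $i<j\le w+1$, and $G_{w+2}=\frac12+\sum_{j>i}\beta_j\in[\frac12,1]$.
\item On $\{1,\dots,w+1\}$, the first $w$ entries equal $1$, $x_{w+1}=w$, and $G_{w+2}=1$.
\item On $\{i+1,\dots,w+2\}$, $0\le i\le w$, we have $x_{w+2}=z_i$ and $x_{w+1}=w+z_i/2$. For $i<j\le w$, $x_j=1-z_i/(2z_{j-1})\ge\frac12$, with equality for $j=i+1$. For $j\le i$, $G_j=1-z_i/(2z_{j-1})\in[\frac14,\frac12]$.
\end{itemize}

\emph{Step 2: a path with ties.} Let $F_0$ be the sum, on disjoint variables, of $g=\lfloor(s'-w)/2\rfloor$ copies of $\phi$ and $s'$ copies of $\frac12(x-\frac12)^2$. The latter variables form $S^0$. The indices of the copies of $\phi$ enter one at a time, copy by copy, in the order $1,\dots,w+2$. In every copy after the first, index $i\le w$ replaces index $i$ of the preceding copy. Every other entering index replaces an index of $S^0$, which is possible because $w+2g\le s'$.

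Write $\bx^t=\bx^{S^t}$, $\bG^t=-\nabla F_0(\bx^t)$ and $O_t=\{o_0,\dots,o_{t-1}\}$. Step 1 gives
$$x_i^t\ge\tfrac12\ \ (i\in S^t),\qquad\|\bG^t\|_\infty\le1,\qquad|G_i^t|\le\tfrac12\ \ (i\in O_t),\qquad x^t_{o_t}=\tfrac12,\qquad G^t_{\iota_t}=1.$$

\emph{Step 3: removal of the unwanted ties.} For small $\delta>0$, put $\tilde\bx^t=\bx^t+\delta\one_{S^t\setminus\{o_t\}}$. Let $\tilde\bG^t$ equal $(1-\delta)\bG^t$, except that its entry $\iota_t$ is $1$ in the first version of the lemma and $1+\delta$ in the second. Put $H=\nabla^2F_0$ and $\bd^t=\tilde\bx^{N'}-\tilde\bx^t$. We seek a symmetric matrix $E=O(\delta)$ such that
\begin{equation}\label{interp}
E\bd^t=\tilde\bG^t-\tilde\bG^{N'}-H\bd^t\quad\text{outside }O_t,\qquad0\le t<N'.
\end{equation}
The right sides are $O(\delta)$ as $\delta\to0$. The vector $\bd^t$ vanishes on $O_t$ and has $d^t_{o_t}=-\frac12$.

Start from $E=0$ and treat $t=N'-1,\dots,0$ in turn, adding a matrix $\one_{\{o_t\}}\bb^\top+\bb\one_{\{o_t\}}^\top$ each time. This changes $E\bd^t$ by $\langle\bb,\bd^t\rangle\one_{\{o_t\}}-\bb/2$. That is an invertible linear function of $\bb$, and its inverse stays bounded as $\delta\to0$. So \eqref{interp} can be met for $t$ with $\bb=O(\delta)$. For $t'>t$, only the entry $o_t\in O_{t'}$ of $E\bd^{t'}$ changes, so the equations already treated remain true.

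Take the quadratic with Hessian $H+E$ and negative gradient $\tilde\bG^{N'}$ at $\tilde\bx^{N'}$. By \eqref{interp}, its negative gradient at $\tilde\bx^t$ equals $\tilde\bG^t$ outside $O_t$. In particular it vanishes on $S^t$, so $\tilde\bx^t$ is the restricted minimizer. On $O_t$ its entries have magnitude at most $\frac12+O(\delta)$. All claims follow for small $\delta$.
\end{proof}

\subsection{Several blocks}

\begin{lemma}\label{multiply}
Let $F$ have a track of length $N\ge1$, and let $F_1$ be a quadratic from Lemma \ref{one} that satisfies \eqref{tie}. There is a quadratic with the sparsity levels of $F$ and one further block of level $s'$ that has a track of length at least $NN'/2$. Its Hessian can be chosen arbitrarily close to ${\rm diag}(\nabla^2F_1,\nabla^2F,\dots,\nabla^2F)$.
\end{lemma}
\begin{proof}
Recall that $N'$ is even. Take one copy of the variables of $F$ for each even $t\in[0,N']$, and collect all copies in a vector $\bze$. Merge corresponding blocks of the copies, without changing their sparsity levels. We call these the old blocks. Let $\bar H$ be block diagonal, with one copy of $\nabla^2F$ for each even $t$. Let $\bh_t$ equal $-\nabla F(0)$ on copy $t$ and zero elsewhere, and let $R_t^0,\dots,R_t^N$ be the track in copy $t$.

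With numbers $\pi_t$, vectors $\bc_t$ and $\lambda>0$ still to be chosen, define
$$\tilde F=\frac1\lambda F_1(\bxi)+\frac12\langle\bze,\bar H\bze\rangle-\langle\bh_0,\bze\rangle-\sum_{t<N'}\xi_{\iota_t}\big(\pi_t+\langle\bc_t,\bze\rangle\big).$$
We regard $\tilde F$ as a function of $(\bxi/\sqrt\lambda;\bze)$. In these variables its Hessian tends to ${\rm diag}(\nabla^2F_1,\bar H)$ as $\lambda\to0$. The intended track passes through stages $t=0,\dots,N'$, where stage $t$ consists of
\begin{equation}\label{stages}
S^t\cup R_t^0,\ \dots,\ S^t\cup R_t^N\quad(t\text{ even}),\qquad\quad S^t\cup R_{t-1}^N\quad(t\text{ odd}).
\end{equation}

Fix a set of stage $t$. Multiply the optimality equations for $\bxi$ on this set by $\lambda$. At $\lambda=0$, the resulting system for $(\bxi;\bze)$ is block triangular and nonsingular, so its solution is smooth in $\lambda$ near zero. It involves only the parameters $(\pi_{t'},\bc_{t'})$ with $t'<t$. At $\lambda=0$, its first part is the minimizer $\bxi^t$ of $F_1$ on $S^t$. Its second part, denoted $\bze^\circ$, is the restricted minimizer of
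\begin{equation}\label{effective}
\frac12\langle\bze,\bar H\bze\rangle-\Big\langle\bh_0+\sum_{t'<t}\xi^t_{\iota_{t'}}\bc_{t'},\ \bze\Big\rangle.
\end{equation}
On the old blocks, the vector $\bq$ of $\tilde F$ tends to that of \eqref{effective}. On the new block,
$$\sqrt\lambda\,\bq=\bxi-\frac12\nabla F_1(\bxi)+\frac\lambda2\sum_{t'<N'}\big(\pi_{t'}+\langle\bc_{t'},\bze\rangle\big)\one_{\{\iota_{t'}\}},$$
which tends to the vector in \eqref{tie}. For $t<N'$, the only undecided comparison in this block is
\begin{equation}\label{trigger}
\sqrt\lambda\,(q_{\iota_t}-q_{o_t})=\frac\lambda2\big[\pi_t+\langle\bc_t,\bze^\circ\rangle+\psi\big]+O(\lambda^2).
\end{equation}
Here $\psi$ depends only on the chosen set and on the parameters with $t'<t$. For small $\lambda$, the new block selects $S^t$ if the bracket is negative, and $S^{t+1}$ if it is positive. For $t=N'$ it selects $S^{N'}$.

We choose the parameters in increasing order of $t$. At each even stage we maintain that the linear coefficient in \eqref{effective} is $\bh_t$, which is true for $t=0$. The old blocks then follow $R_t^0\to\dots\to R_t^N\to R_t^N$.

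\emph{Even $t<N'$.} Let $i$ be the flag of copy $t$, and put $\bc_t=b\one_{\{i\}}+b'\one_{R_{t+2}^0}$. Then $\langle\bc_t,\bze^\circ\rangle$ vanishes at the first $N$ sets of the stage. At the last set it equals $b\zeta_i^\circ$, where $\zeta_i^\circ\ne0$. Choose $\pi_t$ so that the bracket in \eqref{trigger} is negative at the first $N$ sets. Then choose $b$ so that it is positive at the last set.

At stage $t+1$, the only effect of $b'$ on the vector $\bq$ of \eqref{effective} is to add $b'\xi^{t+1}_{\iota_t}/2$ on $R_{t+2}^0$. Since $\xi^{t+1}_{\iota_t}\ge\frac12$, a large $b'$ makes the old blocks select $R_{t+2}^0$ strictly.

\emph{Odd $t$.} Since $\xi^{t+1}_{\iota_t}\ne0$, we can choose $\bc_t$ so that the linear coefficient at stage $t+1$ is $\bh_{t+1}$. Then choose $\pi_t$ so that the bracket in \eqref{trigger} is positive.

Finally, take $\lambda$ small enough for these finitely many strict comparisons to hold. The sets \eqref{stages} form a track of length $(N'/2+1)N+N'$, whose flag is that of the last copy.
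\end{proof}

It remains to start the track from the origin and to realize the quadratic as an instance of \eqref{scl}.

\begin{theorem}\label{lower}
Fix $m\ge2$, the weights $a_j,c$, the levels $s_j$ and the parameters of GPNA. Let $w\ge4$ be even, with $2w\le\min_js_j$ and $12\alpha_0\sigma w\le1$. There is an instance of SCoRe with $[X_1~\cdots~X_m]$ invertible such that, for $\bt^0=0$, condition \eqref{sigma} holds, $K\le24w$, $\Lambda=1$, and
$$\bt^k\ne\bt^*\qquad\text{for all }k\le\prod_{j=1}^m\frac{ws_j}{16}.$$
\end{theorem}
\begin{proof}
Use Lemma \ref{one} with $s'=s_1-1$ for the first block and $s'=s_j$ for the others. In each case $\lfloor(s'-w)/2\rfloor\ge s_j/4-1\ge s_j/8$, so $N'\ge ws_j/8$. Start with the track for the first block and apply Lemma \ref{multiply} $m-1$ times. We obtain a quadratic $F$ with a track $S^0,\dots,S^N$, where $N\ge\prod_j(ws_j/16)$. Its Hessian has spectrum in $\mathcal I_w$, and the part that couples different blocks can be made arbitrarily small in norm.

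Add a variable $x_0$ to the first block, raising its level to $s_1$. With $\bb=\one_{S^0}+\nabla F(0)$, put
$$\hat F(x_0;\bx)=F(\bx)+\tfrac12\big(x_0+\langle\bb,\bx\rangle/\tau-\tau\big)^2.$$
Then $-\nabla\hat F(0)=(\tau;\one_{S^0})$. On $\{0\}\cup S$, the minimizer is $(\tau-\langle\bb,\bx^S\rangle/\tau;\bx^S)$, and the gradient there is $(0;\nabla F(\bx^S))$. For large $\tau$, the sets $\{0\}\cup S^t$ therefore form a track. Moreover, $\nabla^2\hat F\to{\rm diag}(1,\nabla^2F)$ as $\tau\to\infty$, so both properties of the Hessian persist.

The Hessian of SCoRe has diagonal blocks $(a_j+(m-1)c)X_j^\top X_j/n$ and off-diagonal blocks $-cX_i^\top X_j/n$. Take $n=p$ and equate this Hessian to $\nabla^2\hat F/(2\alpha_0)$. This prescribes the Gram matrix of $[X_1~\cdots~X_m]$. It is positive definite once the coupling is below a threshold that depends only on $a_j,c,m,w$. Let $[X_1~\cdots~X_m]$ be its positive definite square root.

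For $\eta>0$, invertibility gives a response $\by$, proportional to $\eta$, with $\nabla f(0)=\eta\nabla\hat F(0)/(2\alpha_0)$. Then
\begin{equation}\label{scale}
\eta\bx-\alpha_0\nabla f(\eta\bx)=\eta\big(\bx-\tfrac12\nabla\hat F(\bx)\big)\quad\text{for all }\bx\in\R^p.
\end{equation}
We have $L\le3/(4\alpha_0)$ and $\mu_1\ge\mu\ge1/(6\alpha_0w)$. Hence \eqref{sigma} holds, $\ua=\alpha_0$, $\rho\ge1/(4\alpha_0)$ and $K\le24w$. Since $f(0)$ is proportional to $\eta^2$, a small $\eta$ gives $\hat r\le\bar r$ and $\Lambda=1$.

By Lemma \ref{basic}, every iteration uses the step size $\alpha_0$ and accepts the Newton step, which minimizes $f$ on $\Gamma_k$. By \eqref{scale}, $\Gamma_k=\{0\}\cup S^k$ for $0\le k\le N$. In particular $r_N>0$, and \eqref{descent} gives $f(\bt^*)<f(\bt^k)$ for all $k\le N$.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{lower}, consider all separately regular instances of SCoRe that satisfy \eqref{sigma}, $K\le24w$ and $\Lambda=1$. By Theorems \ref{rate} and \ref{lower}, the worst-case number of iterations over this class is $\Theta(w^ms_1\cdots s_m)$. For $m=2$ and $w=4$, the example has a Hessian of condition number below $18$ and needs more than $s_1s_2/16$ iterations.
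\end{remark}

\section{Conclusions and Future work}\label{con}

The finite termination and quadratic convergence of GPNA do not require independent columns. Its worst-case iteration count multiplies across the datasets, each of which contributes a factor $Ks_j$. For separately regular linear problems with $\Lambda=1$, this order is exact in the range of Theorem \ref{lower}.

We have not determined the exact dependence on $K$ when $K$ is much larger than $\min_js_j$. Nor do we know whether the dependence on $\Lambda$, the factor $\log^mB$ for dependent columns, or the factor $K\Lambda$ for the logistic loss can be reduced. The lower bound concerns GPNA in exact arithmetic and relies on near ties and widely separated scales. It leaves open whether another algorithm can find an exact $\ua$-stationary point in a number of Newton steps linear in $s_1+\dots+s_m$.

\end{document}
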